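# On Worst-Case Optimum SOR-Additive Methods and m-Step Preconditioners for Positive Definite Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SOR-additive method for the real positive definite system $Ax=b$ averages a forward and a backward SOR sweep. Hadjidimos and Yeyios found its optimum parameter when $A$ has the 2-cyclic (red-black) form. We remove this structural assumption. We consider all positive definite matrices with prescribed bounds on the Jacobi eigenvalues and on the numerical radius and the norm of the scaled triangular part $L$. For $0<\omega\le2$ we determine the end points of the interval filled by the eigenvalues of the method, and we show that the worst-case spectral radius has a unique minimizer.

The minimizer is given explicitly for consistently ordered matrices, and for Stieltjes matrices in any ordering, with Jacobi spectral radius at most $\mu<1$. With one extrapolation parameter the optimum on these classes is $\mu^2/(2-\mu^2)$, which is strictly below the earlier, unextrapolated, 2-cyclic optimum. On the class with $\|L\|_2\le1/2$ and Jacobi eigenvalues at most $\mu\in[4/5,1)$, the optimum without extrapolation is $1-\sqrt{(1-\mu)/(1+\mu)}$. Worst-case optimal $m$-step additive preconditioners are also obtained for these classes.

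**Key words and phrases:** multisplitting methods, SOR-additive method, m-step preconditioners, extrapolation, numerical radius.

**AMS (MOS) Subject Classifications:** 65F10, 65F08, 15A60.

## 1 Introduction

Consider the linear system

$$Ax=b, \tag{1.1}$$

with $A\in\mathbb R^{n,n}$ symmetric positive definite. A symmetric diagonal scaling changes the iteration matrices below only by a similarity, so we assume that

$$A=I-J,\qquad J=L+L^T, \tag{1.2}$$

where $L$ is strictly lower triangular. The SOR-additive method of Adams and Ong [2] is a multisplitting method [11] with two SOR sweeps, which can run concurrently. It reads

$$x^{(j+1)}=Hx^{(j)}+Gb,\qquad H=I-GA,\qquad G=\tfrac12(P^{-1}+P^{-T}),\qquad P=\tfrac1\omega I-L. \tag{1.3}$$

Its extrapolation with parameter $\gamma$ has the iteration matrix $H_\gamma=I-\gamma GA$.

If $A$ has the 2-cyclic form $\begin{bmatrix}I&-X\\-X^T&I\end{bmatrix}$, then $L^2=0$ and $G=\omega(I+\omega J/2)$. The eigenvalues of $H$ are then $1-\omega(1-t)(1+\omega t/2)$, with $t$ an eigenvalue of $J$. Completing the analysis of [2], Hadjidimos and Yeyios ([7], Thm 4.1) solved the problem

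$$\rho_0(\mu)=\min_{0<\omega<2}\ \max_{|t|\le\mu}\ |1-\omega(1-t)(1+\omega t/2)|,\qquad 0<\mu<1. \tag{1.4}$$

Their minimizer, with the second expression as in (4.17) of [7], is

$$\omega_0=\frac{1-\sqrt{1-2\mu^2}}{\mu^2}\quad\Big(\mu\le\tfrac1{\sqrt6}\Big),\qquad \omega_0=\frac{\mu-\frac32+\sqrt{3-2\mu^2}}{\frac14+\mu-\mu^2}\quad\Big(\mu\ge\tfrac1{\sqrt6}\Big). \tag{1.5}$$

Thus $\omega_0$ is the best parameter in the worst case over the matrices in 2-cyclic form with $\rho(J)\le\mu$.

For other orderings, even consistent ones, $H$ is in general not a function of $J$, and this analysis does not apply. The closest general estimate known to us comes from the SSOR method. The two SOR iteration matrices are adjoint in the $A$-inner product, so $\rho(H)$ is at most the square root of the SSOR spectral radius. For the latter there are Young's bounds in terms of the Jacobi spectrum and $\rho(LL^T)$ ([13], Ch. 15; see also [4]). This yields upper bounds for $\rho(H)$, but not the optimum of (1.3). The symmetric part of $P^{-1}$ also occurs in recent bounds for the Kaczmarz method [9].

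Here the worst-case problem is solved without assuming any zero pattern. Write $\|\cdot\|$ for the spectral norm and $w(T)=\max\{|x^*Tx|:x\in\mathbb C^n,\ \|x\|=1\}$ for the numerical radius. Inequalities between Hermitian matrices refer to quadratic forms. Fix positive numbers $\alpha,\mu,r,\beta$ with

$$\mu<1,\qquad \max\{\alpha,\mu\}\le2\min\{r,\beta\}, \tag{1.6}$$

and call a square matrix $T$ *admissible* if

$$-\alpha I\le T+T^*\le\mu I,\qquad w(T)\le r,\qquad \|T\|\le\beta. \tag{1.7}$$

The second condition in (1.6) costs nothing, since $\|T+T^*\|\le2w(T)\le2\|T\|$. Let $\mathcal A=\mathcal A(\alpha,\mu,r,\beta)$ be the class of matrices (1.2), of all orders, whose $L$ is admissible. Every positive definite matrix (1.2) lies in such a class. Two cases deserve names:

$$\mathcal W(\mu)=\mathcal A(\mu,\mu,\mu/2,\mu),\qquad \mathcal Y(\alpha,\mu,\beta)=\mathcal A(\alpha,\mu,\beta,\beta). \tag{1.8}$$

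Because $\|L\|\le2w(L)$, the first class is defined by the single condition $w(L)\le\mu/2$. It contains all consistently ordered matrices and all Stieltjes matrices with $\rho(J)\le\mu$ (Lemma 2.4). The second is defined by the data used in SSOR theory. As in (1.4), "optimum" refers to the worst case over a class; an individual matrix may have a different best parameter.

In Section 2 we prove the main result, Thm 2.1, which gives the range of the eigenvalues of $GA$ over $\mathcal A$, and we evaluate it for the classes (1.8). In Section 3 we apply it to $m$-step preconditioners. In Section 4 we determine the optimum SOR-additive method. There we also show that one extrapolation parameter gives a spectral radius smaller than $\rho_0(\mu)$ on the whole of $\mathcal W(\mu)$.

## 2 Convergence Results

In this section $0<\omega\le2$ and $\sigma=1/\omega$. For a real admissible $T$, triangular or not, put

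$$A_T=I-T-T^T,\qquad P_T=\sigma I-T=S-K,\qquad S=\sigma I-\tfrac12(T+T^T),\qquad K=\tfrac12(T-T^T).$$

Then $(1-\mu)I\le A_T\le(1+\alpha)I$ and $S\ge(\sigma-\mu/2)I>0$. Hence $\|P_T^{-1}\|\le(\sigma-\mu/2)^{-1}$. The matrix $G_T=\frac12(P_T^{-1}+P_T^{-T})=P_T^{-1}SP_T^{-T}$ is positive definite, and we have the classical identity (cf. [10])

$$M_T:=G_T^{-1}=(S+K)S^{-1}(S-K)=S+K^TS^{-1}K. \tag{2.1}$$

For $a,c\in[-\alpha/2,\mu/2]$ define

$$p=\sqrt{(r-a)(r+c)},\qquad q=\sqrt{(r+a)(r-c)},$$

$$\chi(a,c)=\min\Big\{(\beta-a)(\beta+c),\ (\beta+a)(\beta-c),\ \tfrac14(p+q)^2\Big\}, \tag{2.2}$$

$$F(a,c)=\frac1{1-2a}\Big(\sigma-a+\frac{\chi(a,c)}{\sigma-c}\Big). \tag{2.3}$$

Finally, let

$$\nu_-(\omega)=\Big(\max_{-\alpha/2\le a,c\le\mu/2}F(a,c)\Big)^{-1},\qquad \nu_+(\omega)=\frac{\omega(1+\alpha)}{1+\omega\alpha/2}=2-\frac{2-\omega}{1+\omega\alpha/2}. \tag{2.4}$$

We first show that, among all real admissible $T$, the extreme eigenvalues of $G_TA_T$ occur in orders one and two. We then show that triangular matrices of large order come arbitrarily close to these values.

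**Lemma 2.1**

The real matrix $T=\begin{bmatrix}a&-k\\k&c\end{bmatrix}$ is admissible iff $a,c\in[-\alpha/2,\mu/2]$ and $k^2\le\chi(a,c)$.

**Proof**

The first condition in (1.7) is $a,c\in[-\alpha/2,\mu/2]$, and it implies $|a|,|c|\le\min\{r,\beta\}$. The matrix $T\operatorname{diag}(1,-1)$ is symmetric and has the same norm as $T$. So $\|T\|\le\beta$ iff $\beta I\pm T\operatorname{diag}(1,-1)\ge0$. This gives the first two terms of (2.2).

Next, $w(T)\le r$ iff $rI-\frac12(e^{i\varphi}T+e^{-i\varphi}T^T)\ge0$ for all $\varphi$. With $\xi=\cos\varphi$, this means

$$(r-a\xi)(r-c\xi)\ge k^2(1-\xi^2),\qquad -1<\xi<1.$$

Setting $z=(1+\xi)/(1-\xi)\in(0,\infty)$, we have

$$\frac{4(r-a\xi)(r-c\xi)}{1-\xi^2}=p^2+q^2+(r-a)(r-c)z+\frac{(r+a)(r+c)}z.$$

The infimum of the right side is $(p+q)^2$, which gives the third term. □

**Lemma 2.2**

For every real admissible $T$ the eigenvalues of $G_TA_T$ lie in $[\nu_-,\nu_+]$. Each end point is an eigenvalue for some such $T$.

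**Proof**

Since $\sigma\ge1/2$, the function $(1-t)/(\sigma-t/2)$ is nonincreasing on $[-\alpha,\mu]$. Hence $A_T\le\nu_+S\le\nu_+M_T$ by (2.1). Equality holds for the $1\times1$ matrix $T=-\alpha/2$.

For the matrix of Lemma 2.1 we have

$$A_T=\operatorname{diag}(1-2a,\,1-2c),\qquad M_T=\operatorname{diag}\Big(\sigma-a+\frac{k^2}{\sigma-c},\ \sigma-c+\frac{k^2}{\sigma-a}\Big).$$

As $\chi$ is symmetric in $a$ and $c$, it follows that $A_T\ge\nu_-M_T$. Moreover $\nu_-$ is an eigenvalue when $(a,c)$ maximizes $F$ and $k^2=\chi(a,c)$.

Now let $T$ have any order $n$. We may assume $n\ge2$, replacing $T$ by $T\oplus T$ if necessary. For a real vector $x$, (2.1) gives

$$x^TM_Tx=x^TSx+\max_z\,(2z^TKx-z^TSz), \tag{2.5}$$

with the maximum at $z=S^{-1}Kx$. Choose $V\in\mathbb R^{n,2}$ with orthonormal columns whose range contains $x$ and $S^{-1}Kx$. After a rotation of the columns, $V^T(T+T^T)V$ is diagonal. Then $T'=V^TTV$ is admissible and has the form of Lemma 2.1.

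Write $x=Vy$. Formula (2.5) for $T'$ and $y$ is (2.5) for $T$ and $x$ with $z$ restricted to the range of $V$. That range contains the maximizer, so $y^TM_{T'}y=x^TM_Tx$. Therefore

$$x^TA_Tx=y^TA_{T'}y\ge\nu_-\,y^TM_{T'}y=\nu_-\,x^TM_Tx.\qquad\square$$

Recall that $A$ is consistently ordered [13] if there are integers $l_i$ such that $l_i-l_j=1$ whenever $i>j$ and $a_{ij}\ne0$. The next proof uses finite sections of block Toeplitz operators, a standard device (cf. [5]). The symbol is chosen to vanish at the origin while remaining admissible on the unit circle.

**Lemma 2.3**

Let $T$ be real and admissible. Every eigenvalue of $G_TA_T$ is a limit of eigenvalues of matrices $GA$ with $A\in\mathcal A$. If $\alpha=\mu=2r$, these $A$ can be taken consistently ordered.

**Proof**

The complex admissible matrices of a given order form a convex set. This set contains every matrix of norm at most $\delta=\frac12\min\{\alpha,\mu\}$. Fix $\theta\in(0,1)$. If $0\le u\le\theta$ and $|v|\le(1-\theta)\delta/\beta$, then

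$$(u+v)T=\theta\,\frac{uT}{\theta}+(1-\theta)\,\frac{vT}{1-\theta}$$

is admissible. For $0<\eta<1$ let

$$g(z)=\theta\,\frac{\log(1-\eta z)}{\log(1-\eta)}=\sum_{j\ge1}g_jz^j.$$

The coefficients $g_j$ are positive and their sum is $\theta$. On $|z|=1$ we have $1-\eta\le|1-\eta z|\le2$ and $|\arg(1-\eta z)|<\pi/2$. So the distance from $g(z)$ to $[0,\theta]$ is at most $3/|\log(1-\eta)|$. We can therefore fix $\eta$ so close to 1 that $g(z)T$ is admissible for all $|z|=1$.

Let $Z$ be the lower shift matrix of order $N$, and put $L_N=g(Z)\otimes T$. This matrix is real, and it is strictly lower triangular because $g(0)=0$. To a block vector $x=(x_0,\dots,x_{N-1})$ associate $x(z)=\sum x_jz^j$. Then

$$y^*L_Nx=\frac1{2\pi}\int_0^{2\pi}y(z)^*\,g(z)T\,x(z)\,d\varphi,\qquad z=e^{i\varphi}.$$

By Parseval's identity and the Cauchy–Schwarz inequality, $L_N$ inherits all three conditions (1.7). Thus $A_{L_N}\in\mathcal A$.

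Let $e=N^{-1/2}(1,\dots,1)^T$. Both $\|Z^je-e\|$ and $\|(Z^T)^je-e\|$ equal $\min\{1,\sqrt{j/N}\}$. By dominated convergence, for every fixed vector $x$,

$$\|L_N(e\otimes x)-e\otimes\theta Tx\|\to0,\qquad \|L_N^T(e\otimes x)-e\otimes\theta T^Tx\|\to0.$$

Relations of this kind pass to sums and products of uniformly bounded matrices. They also pass to $P_{L_N}^{-1}$ and $P_{L_N}^{-T}$, since these inverses are uniformly bounded. Consequently, if $G_{\theta T}A_{\theta T}x=\nu x$ and $\|x\|=1$, then

$$\|(G_{L_N}A_{L_N}-\nu I)(e\otimes x)\|\to0.$$

The matrix $G_{L_N}A_{L_N}$ is similar to a symmetric one by means of $A_{L_N}^{1/2}$, whose condition number is at most $\sqrt{(1+\alpha)/(1-\mu)}$. Hence the distance from $\nu$ to its spectrum tends to zero. Letting $\theta\to1$ proves the first assertion.

If $\alpha=\mu=2r$, then $zT$ is admissible for all $|z|=1$. We may then use $g(z)=z$ and $\theta=1$. The matrix $A_{L_N}$ is block tridiagonal with identity diagonal blocks, so it is consistently ordered. □

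**Theorem 2.1**

Assume (1.6) and let $0<\omega\le2$. The eigenvalues of the matrices $GA$, $A\in\mathcal A(\alpha,\mu,r,\beta)$, together form an interval, not necessarily closed, with the end points $\nu_-(\omega)$ and $\nu_+(\omega)$ of (2.4). In particular,

$$R(\omega):=\sup_{A\in\mathcal A}\rho(H)=\max\{1-\nu_-(\omega),\ \nu_+(\omega)-1\}. \tag{2.6}$$

If $\alpha=\mu=2r$, the same holds for the consistently ordered members of $\mathcal A$ alone.

**Proof**

By Lemmas 2.2 and 2.3 the set of these eigenvalues has infimum $\nu_-$ and supremum $\nu_+$. Replacing $L$ by $uL$, $0\le u\le1$, preserves admissibility and consistent ordering. The ordered eigenvalues of $GA$ are continuous in $u$, and all of them equal $\omega$ at $u=0$. So the set is connected. □

We now turn to the classes (1.8), beginning with a standard observation.

**Lemma 2.4**

A matrix (1.2) belongs to $\mathcal W(\mu)$ if it is consistently ordered and $\rho(J)\le\mu$, or if $\rho(|J|)\le\mu$. The latter condition is independent of the ordering, and it holds for Stieltjes matrices with $\rho(J)\le\mu$.

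**Proof**

In the first case $U=\operatorname{diag}(e^{il_j\varphi})$ satisfies $ULU^*=e^{i\varphi}L$. So the Hermitian part of $e^{i\varphi}L$ is unitarily similar to $J/2$ for every $\varphi$, and $w(L)=\rho(J)/2$. In the second case $|x^*Lx|\le\frac12|x|^T|J||x|\le\frac\mu2\|x\|^2$. For a Stieltjes matrix $|J|=J$. □

**Theorem 2.2**

Let $0<\omega\le2$.

(i) For $\mathcal W(\mu)$,

$$\nu_-=\omega(1-\mu)\Big(1+\frac{\omega\mu}2\Big),\qquad \nu_+=\frac{\omega(1+\mu)}{1+\omega\mu/2}. \tag{2.7}$$

Thm 2.1 holds with these same end points for the consistently ordered members alone, and for the Stieltjes members alone.

(ii) For $\mathcal Y(\alpha,\mu,\beta)$,

$$\nu_-=\min_{-\alpha\le t\le\mu}f(\omega,t),\qquad f(\omega,t)=\frac{\omega(1-t)(1-\omega t/2)}{1-\omega t+\omega^2\beta^2}. \tag{2.8}$$

If $1-\omega+\omega^2\beta^2\ge0$, which is always so for $\beta\ge1/2$, then $\nu_-=f(\omega,\mu)$.

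**Proof**

(i) Here $r=\mu/2$. Put

$$\Lambda=\frac{\sigma^2}{(\sigma+r)(1-2r)},\qquad E(a)=\Lambda(1-2a)-(\sigma-a).$$

Then $(\sigma+r)E(r)=r^2$. Since $\sigma\ge1/2$, we have $(1+2r)(\sigma-r)\ge(1-2r)(\sigma+r)$, and so $(\sigma-r)E(-r)\ge r^2$. Linear interpolation gives

$$2r(\sigma-c)=(\sigma-r)(r+c)+(\sigma+r)(r-c),$$

$$2rE(a)=E(-r)(r-a)+E(r)(r+a).$$

By the Cauchy–Schwarz inequality, $4r^2(\sigma-c)E(a)\ge r^2(p+q)^2$. Hence $\chi(a,c)\le(\sigma-c)E(a)$, that is, $F(a,c)\le\Lambda$. Equality holds at $(a,c)=(r,-r)$, where $\chi=r^2$. This proves (2.7).

The consistently ordered members are covered by Thm 2.1. Among Stieltjes matrices, $\nu_-$ is attained by $\begin{bmatrix}1&-\mu\\-\mu&1\end{bmatrix}$. The construction in Lemma 2.3, with $T=-\mu/2$ and $g(z)=z$, approaches $\nu_+$ by $L_N=-\mu Z/2$. The similarity $\operatorname{diag}((-1)^j)$ turns $L_N$ into $\mu Z/2$, which gives a Stieltjes matrix. The connectedness argument is unchanged.

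(ii) For $r=\beta$ the first two terms of (2.2) are $p^2$ and $q^2$, so the third can be omitted. We show that $F$ attains its maximum on the diagonal $a=c$.

*Case I:* $c\le a$. Then $\chi=(\beta-a)(\beta+c)$. Since $(\beta+c)/(\sigma-c)$ increases with $c$, we get $F(a,c)\le F(a,a)$.

*Case II:* $c\ge a$. Then

$$F(a,c)=\frac{\sigma-a+(\beta+a)\psi(c)}{1-2a},\qquad \psi(c)=\frac{\beta-c}{\sigma-c}.$$

If $\beta\le\sigma$, then $\psi$ is nonincreasing and $F(a,c)\le F(a,a)$. If $\beta>\sigma$, then $\psi>1$. The positive numerator then increases with $a$, so $F(a,c)\le F(c,c)$.

Finally,

$$F(t/2,t/2)=\frac1{f(\omega,t)}=\frac1{\sigma-t/2}\Big(\sigma+\frac{\sigma^2-\sigma+\beta^2}{1-t}\Big).$$

This proves (2.8). The right side increases with $t$ when $\sigma^2-\sigma+\beta^2\ge0$. □

**Remarks**

(i) The value $1-\nu_-$ in (2.7) is the eigenvalue of $H$ belonging to $t=\mu$ in the 2-cyclic case. So, for a given $\rho(J)$, no consistently ordered matrix and no Stieltjes matrix has a larger $\lambda_{\max}(H)$ than a matrix in 2-cyclic form. This was suggested by Ando's theorem [3], which describes the matrices with $w(T)\le r$ as the compressions of direct sums of copies of $\begin{bmatrix}0&0\\2r&0\end{bmatrix}$.

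(ii) Lemma 2.2 does not use triangularity. The eigenvalue inclusion therefore holds for block sweeps too, after scaling by the block diagonal.

## 3 m-Step Additive Preconditioners

Let $0<\omega\le2$ and $0<\gamma<2/\nu_+(\omega)$. Following [1], [6], [7], the extrapolated $m$-step preconditioner is defined by

$$\hat M_m^{-1}=\gamma\,(I+H_\gamma+\dots+H_\gamma^{m-1})\,G,\qquad\text{so that}\qquad \hat M_m^{-1}A=I-H_\gamma^m.$$

The class $\mathcal A$ is closed under direct sums. By Thm 2.1, the supremum over $\mathcal A$ of the condition number of $\hat M_m^{-1}A$ (the ratio of its extreme eigenvalues) is therefore

$$k_m(\omega,\gamma)=\frac{\max\{1-(1-\gamma\nu)^m:\ \nu_-\le\nu\le\nu_+\}}{\min\{1-(1-\gamma\nu)^m:\ \nu_-\le\nu\le\nu_+\}}. \tag{3.1}$$

For $m=1$ this equals $\kappa(\omega)=\nu_+/\nu_-$, whatever $\gamma$ is.

**Lemma 3.1**

Let $0<\nu_-<\nu_+$ and $m\ge2$. The quotient (3.1) is minimized on $0<\gamma<2/\nu_+$ by the following value $\gamma_m$. For even $m$, $\gamma_m=2/(\nu_-+\nu_+)$. For odd $m$, $\gamma_m$ is the unique root in $\big(1/\nu_+,\,2/(\nu_-+\nu_+)\big)$ of

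$$\phi(1-\gamma\nu_+)=\phi(1-\gamma\nu_-),\qquad \phi(x)=\frac{x^{m-1}}{1+x+\dots+x^{m-1}}. \tag{3.2}$$

**Proof**

For even $m$, Thm 3.3 of [7] states that $2/(\nu_-+\nu_+)$ minimizes the quotient when $\nu$ runs through any finite set with extreme points $\nu_-$ and $\nu_+$. Taking the supremum over such sets gives the assertion.

Let $m$ be odd and put $x_\pm=1-\gamma\nu_\pm$, so that $-1<x_+<x_-<1$. The quotient is $(1-x_+^m)/(1-x_-^m)$. Its logarithmic derivative is $m\Delta/\gamma$, where $\Delta=\phi(x_+)-\phi(x_-)$. We have

$$\phi'(x)=\frac{x^{m-2}(1-x)\,[\,m-(1+x+\dots+x^{m-1})\,]}{(1-x^m)^2}.$$

So $\phi$ strictly decreases on $(-1,0]$ and strictly increases on $[0,1)$. Also $\phi(-x)>\phi(x)$ for $0<x<1$.

If $\gamma\le1/\nu_+$, then $0\le x_+<x_-$ and $\Delta<0$. If $\gamma\ge2/(\nu_-+\nu_+)$, then $x_+<x_-\le-x_+$ and $\Delta>0$. Between these two values $x_+<0<x_-$, so $\Delta$ strictly increases with $\gamma$. □

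**Remark**

The function $\phi$ comes from [7]. For odd $m$ the quotient involves only the extreme eigenvalues. The lemma therefore applies to a single matrix as well, and it covers the case of odd $m\ge5$ left open in [7]. We could not consult the journal version [8] and claim no priority for this auxiliary step.

**Theorem 3.1**

Let $m\ge1$. For the classes below, $k_m$ is minimized over $0<\omega\le2$, $0<\gamma<2/\nu_+(\omega)$ by $\omega=\hat\omega$ and the corresponding $\gamma_m$ of Lemma 3.1 (by any $\gamma$ if $m=1$).

(i) For $\mathcal W(\mu)$,

$$\hat\omega=2,\qquad \kappa(\hat\omega)=\frac1{1-\mu^2}.$$

(ii) For $\mathcal Y(\alpha,\mu,\beta)$ with $\beta\ge1/2$, put $s=\sqrt{4\beta^2-\mu^2}$ and $d=\alpha+\mu$. Then

$$\hat\omega=\frac{2}{\mu+s\big(s+\sqrt{s^2+d^2}\big)/d},\qquad \kappa(\hat\omega)=\frac{1+\alpha}{1-\mu}\cdot\frac{2s}{s+\sqrt{s^2+d^2}}.$$

In both cases the minimum for even $m$ is $\big[1-\big(\frac{\kappa(\hat\omega)-1}{\kappa(\hat\omega)+1}\big)^m\big]^{-1}$.

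**Proof**

Rescale $\nu$ and $\gamma$ so that the interval in (3.1) becomes $[1/\kappa,1]$. For each $\gamma\in(0,2)$ the quotient is then nondecreasing in $\kappa$. So it suffices to minimize $\kappa(\omega)$ and then apply Lemma 3.1.

In case (i), (2.7) gives $\kappa=(1+\mu)/[(1-\mu)(1+\omega\mu/2)^2]$, which decreases with $\omega$.

In case (ii), put $y=2/\omega-\mu$. By (2.4) and Thm 2.2,

$$\kappa=\frac{1+\alpha}{1-\mu}\cdot\frac{y^2+s^2}{y(y+d)}.$$

The derivative in $y$ has the sign of $dy^2-2s^2y-s^2d$. Its only positive zero is $\hat y=s(s+\sqrt{s^2+d^2})/d$, where the second factor equals $2s^2/(d\hat y)$. Since $\hat y>s\ge\sqrt{1-\mu^2}>1-\mu$, we have $\hat\omega<2$.

The value for even $m$ follows by inserting $\gamma_m$ in (3.1). □

## 4 Optimum SOR-Additive Methods

The matrix $A=I$ belongs to every class $\mathcal A$ and has $\rho(H)=|1-\omega|$. Without extrapolation, therefore, only $0<\omega<2$ is of interest.

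**Theorem 4.1**

For all data (1.6), the worst-case spectral radius (2.6) has exactly one minimizer $\omega_{opt}$ in $(0,2)$. For $\mathcal W(\mu)$, and also for its consistently ordered or its Stieltjes members alone, $\omega_{opt}$ is the unique positive root of

$$(1-\mu)\,\omega\,(2+\omega\mu)^2=4(2-\omega), \tag{4.1}$$

and $R(\omega_{opt})=1-\omega_{opt}(1-\mu)(1+\omega_{opt}\mu/2)$.

**Proof**

For fixed $a,c$, the function (2.3) of $\sigma$ is strictly convex or strictly increasing. Thus its value at an interior point of any interval is smaller than the larger of its values at the end points. This property is preserved by attained maxima, by strictly increasing transformations of the values, and by the substitution $\sigma=1/\omega$. So it holds for $1-\nu_-$. It also holds for the strictly increasing function $\nu_+-1$, and hence for $R$. It follows that $R$ has at most one minimizer.

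Furthermore, $R$ is continuous and less than 1 on $(0,2)$, and it tends to 1 at both ends. So a minimizer exists.

In (2.7) both $\nu_-$ and $\nu_+$ strictly increase with $\omega$. Their sum goes from 0 to a value greater than 2. The minimum of (2.6) therefore occurs where $\nu_-+\nu_+=2$, which is (4.1). □

**Remark**

The parameter (1.5) is not optimal for general consistent orderings. Let $\mu=1-\varepsilon$ with $\varepsilon\to0$. Then $\omega_0=2-4\varepsilon+O(\varepsilon^2)$ and $\omega_{opt}=2-8\varepsilon+O(\varepsilon^2)$. From (2.6) and (2.7),

$$R(\omega_0)=1-2\varepsilon+O(\varepsilon^2),\qquad R(\omega_{opt})=1-4\varepsilon+O(\varepsilon^2).$$

So (4.1) asymptotically doubles the guaranteed rate of convergence on this class.

With extrapolation we obtain a smaller spectral radius than (1.4) on the larger class.

**Theorem 4.2**

For $0<\mu<1$ and all real $\omega\ne0$ and $\gamma$,

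$$\sup_{A\in\mathcal W(\mu)}\rho(H_\gamma)\ge\frac{\mu^2}{2-\mu^2},$$

with equality iff

$$\omega=2,\qquad \gamma=\frac1{2-\mu^2}. \tag{4.2}$$

In particular, let $A$ be consistently ordered, or a Stieltjes matrix in any ordering, with $\rho(J)\le\mu$. Then the choice (4.2) gives

$$\rho(H_\gamma)\le\frac{\mu^2}{2-\mu^2}<\rho_0(\mu).$$

**Proof**

At $\omega=2$ the end points (2.7) are $2(1-\mu^2)$ and $2$. Hence (4.2) gives the supremum $\mu^2/(2-\mu^2)$.

For the lower bound take the matrices $\begin{bmatrix}1&-t\\-t&1\end{bmatrix}$, $|t|\le\mu$. For these, $H_\gamma$ has the eigenvalue

$$Q(t)=1-\gamma\omega(1-t)(1+\omega t/2).$$

The polynomial $Q$ has degree at most two, and $Q(1)=1$. By Chebyshev's theorem (see [12], Ch. 5, or [13], Ch. 11), every such real polynomial satisfies $\max_{|t|\le\mu}|Q(t)|\ge\mu^2/(2-\mu^2)$. Equality holds only for $Q(t)=(2t^2-\mu^2)/(2-\mu^2)$, and comparison of coefficients then gives (4.2).

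The polynomial that attains (1.4) has $\gamma=1$ and $\omega<2$. It is therefore not the extremal one, and the last inequality is strict. □

**Remark**

For the 2-cyclic form, (4.2) reproduces the second degree Chebyshev acceleration of the Jacobi method. The content of the theorem is that the same bound holds throughout $\mathcal W(\mu)$, where $H_\gamma$ need not commute with $J$. As $\mu\to0$ the bound is asymptotic to $\mu^2/2$, whereas $\rho_0(\mu)\sim\mu/2$. As $\mu\to1$ both equal $1-4(1-\mu)+O((1-\mu)^2)$.

We next use the information contained in $\|L\|$.

**Theorem 4.3**

Let $0<\mu\le\alpha\le2\beta$ and $\mu<1$. Put $s=\sqrt{4\beta^2-\mu^2}$ and $\omega_1=2/(\mu+s)$. Let $\omega_2$ be the smallest positive root of

$$(1-\mu)\,\omega\,(2-\omega\mu)(2+\omega\alpha)=4(2-\omega)(1-\omega\mu+\omega^2\beta^2). \tag{4.3}$$

Then for $\mathcal Y(\alpha,\mu,\beta)$, with $f$ as in (2.8),

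$$\omega_{opt}=\min\{\omega_1,\omega_2\},\qquad R(\omega_{opt})=1-f(\omega_{opt},\mu).$$

In particular, if

$$(1-\mu)(\alpha+\mu+s)\le2s(\mu+s-1), \tag{4.4}$$

then

$$\omega_{opt}=\frac2{\mu+\sqrt{4\beta^2-\mu^2}},\qquad R(\omega_{opt})=1-\frac{1-\mu}{\sqrt{4\beta^2-\mu^2}}. \tag{4.5}$$

**Proof**

With $y=2/\omega-\mu>0$, write

$$\ell(\omega)=f(\omega,\mu)=\frac{2(1-\mu)y}{y^2+s^2}.$$

On $(0,2]$ this function strictly increases for $\omega<\omega_1$ and strictly decreases for $\omega>\omega_1$. Equation (4.3) is the same as $\ell+\nu_+=2$. The sum $\ell+\nu_+$ tends to 0 as $\omega\to0$ and exceeds 2 at $\omega=2$. So $\omega_2$ exists, $\omega_2<2$, and the sum is less than 2 on $(0,\omega_2)$. By (2.6) and (2.8),

$$R(\omega)\ge\max\{1-\ell(\omega),\ \nu_+(\omega)-1\}. \tag{4.6}$$

Put $\bar\omega=\min\{\omega_1,\omega_2\}$. We claim that $\nu_-(\bar\omega)=\ell(\bar\omega)$.

*Case I:* $\beta\ge1/2$. The claim is part of Thm 2.2 (ii).

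*Case II:* $\beta<1/2$. Let $\tilde\sigma=\frac12(1+\sqrt{1-4\beta^2})$ and $\tilde\omega=1/\tilde\sigma$. Then $\tilde\sigma^2-\tilde\sigma+\beta^2=0$, and so $\ell(\tilde\omega)=1-\mu/(2\tilde\sigma)$. Also

$$\tilde\sigma(1+\mu)-(\tilde\sigma+\mu/2)^2=\beta^2-\mu^2/4\ge0.$$

Since $\nu_+$ is nondecreasing in $\alpha$ and $\alpha\ge\mu$, this gives

$$\nu_+(\tilde\omega)\ge\frac{1+\mu}{\tilde\sigma+\mu/2}\ge1+\frac\mu{2\tilde\sigma}.$$

Hence $\ell(\tilde\omega)+\nu_+(\tilde\omega)\ge2$, and $\bar\omega\le\omega_2\le\tilde\omega$. Therefore $1-\bar\omega+\bar\omega^2\beta^2\ge0$, and Thm 2.2 (ii) proves the claim.

As $\ell+\nu_+\le2$ at $\bar\omega$, we conclude that $R(\bar\omega)=1-\ell(\bar\omega)$. For $\omega<\bar\omega$, and for $\omega>\bar\omega=\omega_1$, the first term in (4.6) exceeds this value. For $\omega>\bar\omega=\omega_2$ the second term does. So $\omega_{opt}=\bar\omega$.

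Finally, (4.4) forces $s>0$ and $\mu+s>1$, so $\omega_1<2$. We have

$$\ell(\omega_1)=\frac{1-\mu}s,\qquad 2-\nu_+(\omega_1)=\frac{2(\mu+s-1)}{\alpha+\mu+s}.$$

Thus (4.4) says that $\ell+\nu_+\le2$ at $\omega_1$. This sum strictly increases on $(0,\omega_1]$, so $\omega_1\le\omega_2$, and (4.5) follows. □

**Corollary 4.1**

Let $4/5\le\mu<1$. For the class of matrices (1.2) with $\|L\|\le1/2$ and $J\le\mu I$,

$$\omega_{opt}=\frac2{\mu+\sqrt{1-\mu^2}},\qquad R(\omega_{opt})=1-\sqrt{\frac{1-\mu}{1+\mu}}.$$

**Proof**

The class is $\mathcal Y(1,\mu,1/2)$. With $\tau=\sqrt{(1-\mu)/(1+\mu)}$ we have $\mu=(1-\tau^2)/(1+\tau^2)$ and $s=2\tau/(1+\tau^2)$. Condition (4.4) becomes $1+\tau\le2(1-\tau)$, that is, $\mu\ge4/5$. □

**Remark**

Consider the five-point Dirichlet Laplacian on the unit square with mesh size $h\le1/5$. In the natural ordering $L=\frac14(Z\otimes I+I\otimes Z)$ and $\mu=\cos\pi h$. Corollary 4.1 gives

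$$\rho(H)\le1-\tan\frac{\pi h}2\qquad\text{for}\qquad\omega=\frac2{\cos\pi h+\sin\pi h}.$$

In the red-black ordering, to which Thm 4.1 of [7] applies, the eigenvalue belonging to $t=\mu$ shows that $\rho(H)\ge1-2\sin^2\pi h$ for every $\omega\in(0,2)$. A rate of order $h$ in the natural ordering can also be derived from the SSOR bounds recalled in Section 1. Thm 4.3 adds the exact worst-case value and the only parameter that attains it.
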